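\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.2in,left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\dd}{\mathcal{D}_{C_1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Existence Proof for Uniformly Parabolic Mean Field Game
Systems with Bounded Lipschitz Nonlocal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Huang and Tang
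[arXiv:2105.13213, Theorem 2.1] for fully coupled forward-backward partial
differential equations (FBPDEs) of mean field games on $\br^n$. The diffusion
matrix is uniformly elliptic and may depend on the distribution. The
coefficients are bounded and Lipschitz in the state and the distribution, and
$\frac12$-H\"older in time, locally uniformly in the gradient variable. The
Hamiltonian grows at most quadratically. The terminal cost is of class
$C^{2+\frac12}$ with a uniform $C^{1+\beta}$ bound, and the initial law has a
finite second moment. The solution lies in
$C^{1+\frac14,2+\frac12}([0,T]\times\br^n)\times
C^{\frac12}([0,T],\pr_1(\br^n))$. The only result on parabolic equations that
we quote is the Schauder theorem for the linear Cauchy problem. One gradient
bound, proved by calculus with an explicit barrier, gives both the a priori
estimate and the continuity of the fixed point map.

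\vskip 3mm
\noindent{\bf Keywords } FBPDEs, mean field games, gradient estimate,
doubling of variables

\noindent{\bf MR Subject Classification } 35Q89, 35K55, 35B45, 49N80
\end{abstract}

\section{Introduction}

This paper is concerned with the forward-backward partial differential
equations (FBPDEs)
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t u+\sum_{i,j=1}^n a_{ij}(t,x,m(t))\,\partial_{ij}u
  +\hr(t,x,m(t),Du)=0,\\
&\partial_t m-\sum_{i,j=1}^n\partial_{ij}\big[a_{ij}(t,x,m(t))\,m\big]
  +\operatorname{div}\big[\hr_p(t,x,m(t),Du)\,m\big]=0,\\
&m(0)=m_0,\qquad u(T,x)=g(x,m(T)),
\end{aligned}
\right.
\end{equation}
posed on $[0,T]\times\br^n$, where $\hr_p:=\partial\hr/\partial p$. The first
line is a Hamilton-Jacobi-Bellman (HJB) equation for a function $u$. The second
is a Fokker-Planck (FP) equation for a flow $m$ of probability measures. Every
coefficient may depend nonlocally on $m(t)$, including the diffusion matrix
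$a=\frac12\sigma\sigma^*$.

Our purpose is to give a simpler proof of the main theorem of Huang and Tang
\cite[Theorem 2.1]{HT}, by which FBPDEs \eqref{sys} have a solution in
$C^{1+\frac14,2+\frac12}([0,T]\times\br^n)\times
C^{\frac12}([0,T],\pr_1(\br^n))$ (see Theorem~\ref{thm:main}). The hypotheses,
listed as (A1)-(A4) below, are uniform ellipticity, boundedness and continuity
conditions on the coefficients, at most quadratic growth of $\hr$ in $p$, a
regular terminal cost, and a finite second moment for $m_0$. They follow from
the hypotheses of \cite{HT}. The horizon $T$ is arbitrary, and neither
convexity nor monotonicity is assumed. The separate theorems of \cite{HT} on
uniqueness and on higher regularity of $m$ are not treated here.

Systems of this type were introduced by Lasry and Lions \cite{LL}. The usual
way to solve them, presented in Cardaliaguet's notes \cite{PC} for $a=I$ and
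the Hamiltonian $\frac12|p|^2$, is to freeze the flow of measures, solve the
two equations in turn, and apply Schauder's fixed point theorem. Fixed point
schemes of this kind are also used for nonlocal and for controlled diffusions;
see \cite{CJK,EJ,IR}. Huang and Tang \cite{HT} carry the scheme out for
\eqref{sys}, and theirs is the only earlier proof at this level of generality
that we know of. It takes from Ladyzhenskaya, Solonnikov and Ural'tseva the
solvability of the quasilinear Cauchy problem \cite[Theorem 8.1, p.495]{LSU}
and the H\"older estimate for the gradient \cite[Theorem 3.1, p.437]{LSU}, both
of which rest on De Giorgi type regularity theory. For the continuity of the
fixed point map it then uses a stability property of the HJB equation, a
passage to the limit along subsequences in the FP equation, and a uniqueness
theorem for weak solutions of the latter.

We keep the scheme, and the set of flows, of \cite{PC,HT}, but need none of
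these ingredients. Three observations replace them.
\begin{enumerate}
\item The inequality $|\partial_tw+\tr(aD^2w)|\le K(1+|Dw|^2)$ and a $C^1$
bound at time $T$ already bound $Dw$, by comparison with one explicit function
(Lemma~\ref{lem:grad}). So $\hr$ may be truncated in $p$.
\item The truncated Hamiltonian is bounded and Lipschitz. The linear Schauder
estimate then becomes sublinear, and this solves the HJB equation directly in
$C^{1+\frac14,2+\frac12}$ (Lemma~\ref{lem:hjb}).
\item The same gradient bound, applied to a rescaled difference of two
solutions, shows that $Du$ depends continuously on the flow in the supremum
norm (Lemma~\ref{lem:stab}). The continuity of the fixed point map then follows
from Gronwall's inequality (Lemma~\ref{lem:cont}).
\end{enumerate}

The method behind Lemma~\ref{lem:grad} is known. Bounding a gradient by
doubling the space variable goes back to Kruzhkov \cite{Kr} in one dimension
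and to Ishii and Lions \cite{IL} for viscosity solutions. Andrews and
Clutterbuck \cite{AC1,AC2} compare the modulus of continuity with a
supersolution of a one-dimensional equation. Porretta and Priola \cite{PP}
prove global Lipschitz estimates for linear and nonlinear parabolic equations,
and their work is the closest to our lemma. The choice of directions in the
proof is the analytic form of coupling by reflection \cite{LR,PW}, which has
been applied to stochastic control and mean field games in \cite{Co,CCDE}. The
logarithm in the barrier is the Hopf-Cole transformation, and truncation of the
Hamiltonian is a classical device. Our contribution is to reduce the theorem of
\cite{HT} to this one estimate, which we prove in full.

In Section~\ref{sec:main}, we state and prove the existence theorem. In
Section~\ref{sec:mfg}, we specialize it to Hamiltonians that come from a
control problem.

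\subsection{Notations and quoted results}

Let $Q:=[0,T]\times\br^n$ and $\chi(x):=(1+|x|^2)^{\frac12}$. Vectors carry the
Euclidean norm and matrices the Frobenius norm, and $A:B:=\tr(AB^*)$. We write
$\|\cdot\|$ for the supremum norm, and $\langle\cdot\rangle_t^{(\alpha)}$,
$\langle\cdot\rangle_x^{(\alpha)}$ for the H\"older seminorms in $t$ and in
$x$. The spaces $C^{\frac14,\frac12}(Q)$ and
$\X:=C^{1+\frac14,2+\frac12}(Q)$ have the norms
\begin{align*}
|f|^{(\frac12)}&:=\|f\|+\langle f\rangle_t^{(\frac14)}
  +\langle f\rangle_x^{(\frac12)},\\
|v|^{(\frac52)}&:=\|v\|+\|Dv\|+\langle Dv\rangle_t^{(\frac34)}
  +|D^2v|^{(\frac12)}+|\partial_tv|^{(\frac12)}.
\end{align*}
The time-independent elements of $\X$ form $C^{2+\frac12}(\br^n)$, and
$|h|^{(1+\beta)}:=\|h\|+\|Dh\|+\langle Dh\rangle_x^{(\beta)}$. We denote by
$\pr_q(\br^n)$ the set of Borel probability measures with a finite moment of
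order $q$, and by $d_1$ the Kantorovich-Rubinstein distance. For flows of
measures, $\rho(\mu,\mu'):=\sup_td_1(\mu(t),\mu'(t))$.

We quote the following textbook results.

\textbf{(F1)} (Linear Schauder theorem \cite[Theorem 5.1, p.320]{LSU}.) Let
$A\in C^{\frac14,\frac12}(Q)$ be a symmetric matrix field with
$A\ge\gamma I$, $\gamma>0$. For $f\in C^{\frac14,\frac12}(Q)$ and
$h\in C^{2+\frac12}(\br^n)$, exactly one $w\in\X$ satisfies
$\partial_tw+A:D^2w+f=0$ and $w(T,\cdot)=h$. Moreover,
$|w|^{(\frac52)}\le C(|f|^{(\frac12)}+|h|^{(\frac52)})$ with $C$ independent of
$(f,h)$.

\textbf{(F2)} (Schauder's fixed point theorem.) A continuous map of a nonempty
convex compact subset of a normed space into itself has a fixed point.

\textbf{(F3)} (It\^o's theorem \cite[Section 5.2]{KS}.) A stochastic
differential equation (SDE) with a square integrable initial value, whose
coefficients are bounded, continuous, and Lipschitz in $x$ uniformly in $t$,
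has a unique strong solution.

\textbf{(F4)} (\cite[Theorem 5.5 and Lemma 5.7]{PC}.) The distance $d_1(m,m')$
is the supremum of $\int\varphi\,d(m-m')$ over $1$-Lipschitz functions
$\varphi$. The sets $\{m:\int|x|^2dm\le C\}$ are compact in $\pr_1(\br^n)$.

We also record two elementary inequalities. Let $\operatorname{Lip}f$ be the
Lipschitz constant of $f$ on $Q$ for the distance
$\delta:=|t-t'|^{\frac12}+|x-x'|$. An increment of $f$ is at most
$\min\{2\|f\|,\delta\operatorname{Lip}f\}
\le(2\|f\|\,\delta\operatorname{Lip}f)^{\frac12}$, so
\begin{equation}\label{interp}
|f|^{(\frac12)}\le\|f\|+2\big(2\|f\|\operatorname{Lip}f\big)^{\frac12}.
\end{equation}
Next, for symmetric matrices $S,S'\ge\lambda I$ with $\lambda>0$,
\begin{equation}\label{root}
2\lambda|S-S'|\le|S^2-S'^2|.
\end{equation}
Indeed, with $Z:=S-S'$ we have $S^2-S'^2=SZ+ZS'$, and hence
$(S^2-S'^2):Z\ge2\lambda|Z|^2$.

\section{Solubility of the coupled FBPDEs}\label{sec:main}

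We work under the following assumptions, in which $\gamma,L>0$ and
$\beta\in(0,1)$ are constants. The inequalities are required for all
$(t,x),(t',x')\in Q$ and $m,m'\in\pr_1(\br^n)$.

\textbf{(A1)} The matrix $a(t,x,m)$ is symmetric, $a\ge\gamma I$, $|a|\le L$,
and
\[
|a(t',x',m')-a(t,x,m)|\le L\big(|t'-t|^{\frac12}+|x'-x|+d_1(m',m)\big).
\]

\textbf{(A2)} Each $g(\cdot,m)$ belongs to $C^{2+\frac12}(\br^n)$, and
\[
|g(\cdot,m)|^{(1+\beta)}\le L,\qquad |g(x,m')-g(x,m)|\le L\,d_1(m',m).
\]

\textbf{(A3)} $m_0\in\pr_2(\br^n)$.

\textbf{(A4)} $\hr$ is differentiable in $p$, and
$|\hr(t,x,m,p)|\le L(1+|p|^2)$ for all $p\in\br^n$. For each $N>0$ there is a
constant $L_N$ such that, whenever $|p|,|p'|\le N$, we have
$|\hr_p(t,x,m,p)|\le L_N$ and, for both $G=\hr$ and $G=\hr_p$,
\begin{equation}\label{loclip}
|G(t',x',m',p')-G(t,x,m,p)|
\le L_N\big(|t'-t|^{\frac12}+|x'-x|+d_1(m',m)+|p'-p|\big).
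\end{equation}

As in \cite{HT}, a solution of \eqref{sys} satisfies the HJB equation
classically and the FP equation weakly. The latter means that \eqref{weak}
below holds with $\mu=m$.

\begin{theorem}\label{thm:main}
Under Assumptions (A1)-(A4), there is a pair
$(u,m)\in C^{1+\frac14,2+\frac12}([0,T]\times\br^n)\times
C^{\frac12}([0,T],\pr_1(\br^n))$ that solves FBPDEs \eqref{sys}.
\end{theorem}

\begin{remark}
The assumptions of \cite[Theorem 2.1]{HT} imply ours, after enlarging $L$ by a
dimensional factor. They also ask that $a$ be of class $C^{1+\frac12}$ in $x$
and that $m_0$ have a H\"older density, which we do not use. As in \cite{HT},
the $C^{2+\frac12}$ norm of $g(\cdot,m)$ need not be bounded in $m$, and $L_N$
may grow arbitrarily fast with $N$.
\end{remark}

The rest of this section proves Theorem~\ref{thm:main}. For a constant
$C_1\ge\int|x|^2dm_0$, to be fixed in Lemma~\ref{lem:fp}, let $\dd$ be the set
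of flows $\mu:[0,T]\to\pr_1(\br^n)$ such that
\[
d_1(\mu(s),\mu(t))\le C_1|t-s|^{\frac12},\qquad
\int_{\br^n}|x|^2\mu(t,dx)\le C_1,\qquad s,t\in[0,T].
\]
By (F4), $d_1$ is induced by the norm
$\nu\mapsto\sup\{\int\varphi\,d\nu:|\varphi(0)|\le1,\ \varphi\text{ is
$1$-Lipschitz}\}$ on finite signed measures with a finite first moment. Thus
$(\dd,\rho)$ is a convex subset of a normed space. It contains the constant
flow $m_0$, and it is compact by (F4) and the Arzel\`a-Ascoli theorem.

For $\mu\in\dd$, put $a^\mu(t,x):=a(t,x,\mu(t))$ and
$\A^\mu w:=\partial_tw+a^\mu:D^2w$. We shall first solve
\begin{equation}\label{hjb}
\A^\mu u+\hr(t,x,\mu(t),Du)=0,\qquad u(T,\cdot)=g(\cdot,\mu(T)).
\end{equation}
With $b^\mu(t,x):=\hr_p(t,x,\mu(t),Du(t,x))$, we shall then construct a weak
solution $m=\Phi(\mu)$ of
\begin{equation}\label{fp}
\partial_tm-\sum_{i,j=1}^n\partial_{ij}(a^\mu_{ij}m)
+\operatorname{div}(b^\mu m)=0,\qquad m(0)=m_0,
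\end{equation}
that is, a flow such that for all $\varphi\in C_c^\infty([0,T)\times\br^n)$,
\begin{equation}\label{weak}
\int_{\br^n}\varphi(0,x)\,m_0(dx)+\int_0^T\!\!\int_{\br^n}
\big(\A^\mu\varphi+b^\mu\cdot D\varphi\big)(t,x)\,m(t,dx)\,dt=0.
\end{equation}
A fixed point of $\Phi$ solves \eqref{sys}. Below, $C_\mu$ denotes a constant
that depends only on the data, on $C_1$ and on $\mu$. It may change from line
to line.

\subsection{Solution of the backward PDE \eqref{hjb} in
$C^{1+\frac14,2+\frac12}([0,T]\times\br^n)$}

We begin with the gradient bound on which the whole proof rests.

\begin{lemma}\label{lem:grad}
Assume (A1). For each $K>0$ there is a constant $N(K)$, depending only on
$(K,\gamma,L,T)$, with the following property. If $\mu\in\dd$ and $w\in\X$
satisfy
\[
|\A^\mu w|\le K(1+|Dw|^2)\ \text{ in }Q,\qquad
\|w(T,\cdot)\|+\|Dw(T,\cdot)\|\le K,
\]
then $\|Dw\|\le N(K)$.
\end{lemma}

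\begin{proof}
\emph{The barrier.} Put $M:=4K+L^2/\gamma$ and $k:=M/\gamma$. For
$t\in[0,T]$ and $r\ge0$, define
\[
\theta(t):=\frac{e^{kK+2\gamma k^2(T-t)}}{1-e^{-k}},\qquad
\psi(t,r):=1+\theta(t)(1-e^{-kr}),\qquad \omega:=\frac2k\log\psi .
\]
Then $\psi_t+2\gamma\psi_{rr}=-2\gamma k^2\theta$, and $\psi\le2\theta$ because
$\theta\ge1$. Therefore
\begin{equation}\label{barrier}
\omega_t+2\gamma\omega_{rr}+M\omega_r^2
=\frac2k\cdot\frac{\psi_t+2\gamma\psi_{rr}}{\psi}
=-\frac{4M\theta}{\psi}\le-2M .
\end{equation}
The function $\omega$ is increasing and concave in $r$, with $\omega(t,0)=0$
and $\omega(T,1)\ge2K$. Hence $\omega(T,r)\ge2K\min\{r,1\}$, and so the
inequality
\begin{equation}\label{modulus}
w(t,x)-w(t,y)\le\omega(t,|x-y|),\qquad x,y\in\br^n,
\end{equation}
holds at $t=T$. It suffices to prove it for all $t$, since it gives
$|Dw(t,x)|\le\omega_r(t,0)=2\theta(t)\le2\theta(0)=:N(K)$.

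\emph{The comparison.} Let $w^\pm:=w\pm\eps\chi$. Since $|D\chi|\le1$ and
$|D^2\chi|\le\sqrt n$, for all small $\eps>0$ we have
\begin{equation}\label{pen}
|\A^\mu w^\pm|\le K(1+2|Dw^\pm|^2+2\eps^2)+\sqrt nL\eps\le2K(1+|Dw^\pm|^2).
\end{equation}
Suppose that \eqref{modulus} fails. For small $\eps$, the function
\[
\Psi(t,x,y):=w^-(t,x)-w^+(t,y)-\omega(t,|x-y|)
\]
is then positive somewhere. It tends to $-\infty$ as $|x|+|y|\to\infty$, so it
has a positive maximum at some point $(t,x,y)$. Positivity forces $t<T$ and
$x\ne y$. Put $r:=|x-y|$, $e:=(x-y)/r$, $P:=D^2w^-(t,x)$ and $P':=D^2w^+(t,y)$.
The first order conditions, with the right derivative in time, are
\begin{equation}\label{first}
Dw^-(t,x)=Dw^+(t,y)=\omega_re,\qquad
\partial_tw^-(t,x)-\partial_tw^+(t,y)\le\omega_t .
\end{equation}
For $\xi,\eta\in\br^n$, the second derivative of
$s\mapsto\Psi(t,x+s\xi,y+s\eta)$ at $s=0$ is nonpositive. The Hessian of
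$\omega(t,|\cdot|)$ at $x-y$ is
$\omega_{rr}ee^*+\frac{\omega_r}{r}(I-ee^*)\le\frac{\omega_r}{r}I$. Taking
first $(\xi,\eta)=(e,-e)$ and then an arbitrary pair, we get
\begin{equation}\label{second}
(P-P')e\cdot e\le4\omega_{rr},\qquad
P\xi\cdot\xi-P'\eta\cdot\eta\le\frac{\omega_r}{r}|\xi-\eta|^2 .
\end{equation}
Write $a^\mu(t,x)=\frac\gamma2ee^*+S^2$ and
$a^\mu(t,y)=\frac\gamma2ee^*+S'^2$ with symmetric
$S,S'\ge\sqrt{\gamma/2}\,I$. By \eqref{root} and (A1),
\[
|S-S'|^2\le\frac{|a^\mu(t,x)-a^\mu(t,y)|^2}{2\gamma}
\le\frac{2L\cdot Lr}{2\gamma}=\frac{L^2r}{\gamma}.
\]
Apply the second inequality of \eqref{second} to the $j$-th columns of $S$ and
$S'$, sum over $j$, and add $\frac\gamma2$ times the first inequality. This
gives
\[
a^\mu(t,x):P-a^\mu(t,y):P'\le2\gamma\omega_{rr}+\frac{L^2}{\gamma}\omega_r .
\]
Combining this with \eqref{pen} and \eqref{first}, we obtain
\[
-4K(1+\omega_r^2)\le\A^\mu w^-(t,x)-\A^\mu w^+(t,y)
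\le\omega_t+2\gamma\omega_{rr}+\frac{L^2}{\gamma}(1+\omega_r^2).
\]
Thus $\omega_t+2\gamma\omega_{rr}+M\omega_r^2\ge-M$, which contradicts
\eqref{barrier}.
\end{proof}

From now on, $N:=N(L)$. This number depends neither on $\mu$ nor on $C_1$. By
(A2), (A4) and Lemma~\ref{lem:grad}, every solution $u\in\X$ of \eqref{hjb}
satisfies
\begin{equation}\label{bound}
\|Du\|\le N .
\end{equation}

\begin{lemma}\label{lem:hjb}
Assume (A1), (A2) and (A4). For every $\mu\in\dd$, PDE \eqref{hjb} has a
solution $u\in\X$.
\end{lemma}

\begin{proof}
Let $\pi$ be the nearest point projection of $\br^n$ onto $\{|p|\le N\}$. It is
$1$-Lipschitz, and $|\pi(p)|\le|p|$. For $v\in\X$, set
\[
f_v(t,x):=\hr\big(t,x,\mu(t),\pi(Dv(t,x))\big).
\]
Then $\|f_v\|\le L(1+N^2)$. Since
$\operatorname{Lip}Dv\le(1+T^{\frac14})|v|^{(\frac52)}$ and $\mu\in\dd$,
inequality \eqref{loclip} gives
$\operatorname{Lip}f_v\le C_\mu(1+|v|^{(\frac52)})$. So, by \eqref{interp},
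$|f_v|^{(\frac12)}\le C_\mu(1+|v|^{(\frac52)})^{\frac12}$. In the same way,
$a^\mu\in C^{\frac14,\frac12}(Q)$. By (F1), the linear problem
\begin{equation}\label{lin}
\A^\mu w+f_v=0,\qquad w(T,\cdot)=g(\cdot,\mu(T))
\end{equation}
has a unique solution $w=:\Gamma v\in\X$, and
\[
|\Gamma v|^{(\frac52)}\le C_\mu\big(1+|v|^{(\frac52)}\big)^{\frac12}.
\]
Hence $\Gamma$ maps $\B:=\{v\in\X:|v|^{(\frac52)}\le R\}$ into itself when $R$
is large.

Give $\X$ the weaker norm $\|v/\chi\|$. By the Arzel\`a-Ascoli theorem, every
sequence in $\B$ has a subsequence that converges locally uniformly to an
element of $\B$, together with the derivatives $D$, $D^2$ and $\partial_t$. As
$\chi\to\infty$ at infinity, $\B$ is compact for the weaker norm, and
convergence in $\B$ implies locally uniform convergence of these derivatives.
If $v_j\to v$ in $\B$, every limit point of $(\Gamma v_j)$ therefore solves
\eqref{lin}, and so equals $\Gamma v$. Thus $\Gamma$ is continuous on $\B$, and
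(F2) gives a fixed point $u$.

Finally, $|\A^\mu u|=|f_u|\le L(1+|Du|^2)$, so $\|Du\|\le N$ by
Lemma~\ref{lem:grad}. Hence $\pi(Du)=Du$, and $u$ solves \eqref{hjb}.
\end{proof}

The same gradient bound controls the dependence on $\mu$.

\begin{lemma}\label{lem:stab}
Assume (A1), (A2) and (A4). For every $\mu\in\dd$, the solution $u^\mu\in\X$ of
\eqref{hjb} is unique. If $\mu'\in\dd$ and $\rho(\mu,\mu')\le1$, then
\[
\|Du^{\mu'}-Du^\mu\|\le C_\mu\,\rho(\mu,\mu')^{\frac{\beta}{1+\beta}} .
\]
\end{lemma}

\begin{proof}
Let $u,u'\in\X$ be any solutions for $\mu,\mu'$, and put $w:=u'-u$ and
$\rho:=\rho(\mu,\mu')$. Take any $\eps\in(0,1]$ with
$\rho\le\eps^{1+1/\beta}$; in particular, $\rho\le\eps$. Subtracting the two
equations gives
\[
\A^{\mu'}w=(a^\mu-a^{\mu'}):D^2u+\hr(t,x,\mu(t),Du)-\hr(t,x,\mu'(t),Du').
\]
By (A1), \eqref{loclip} and \eqref{bound},
\[
|\A^{\mu'}w|\le(L\|D^2u\|+L_N)\,\eps+L_N|Dw| .
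\]
By (A2), the function $h:=w(T,\cdot)$ satisfies $\|h\|\le L\rho\le L\eps$ and
$\langle Dh\rangle_x^{(\beta)}\le2L$. Comparing a directional derivative of $h$
with its difference quotient of step $s:=\eps^{1/\beta}$, we get
\[
\|Dh\|\le\frac{2L\rho}{s}+2Ls^\beta\le4L\eps .
\]
So Lemma~\ref{lem:grad} applies to $\mu'$ and $w/\eps$ with
$K:=5L+L\|D^2u\|+2L_N$, which does not depend on $(\mu',u',\eps)$. It yields
$\|Dw\|\le N(K)\eps$, and therefore
$\|Dw\|\le N(K)\rho^{\beta/(1+\beta)}$. When $\mu'=\mu$, this says $Du'=Du$,
and then $u'=u$ by the uniqueness in (F1). Both claims follow.
\end{proof}

\subsection{Solution of the forward PDE \eqref{fp} in $\dd$}

Put $\sigma^\mu:=(2a^\mu)^{\frac12}$, the positive symmetric square root. By
(A1), (A4) and \eqref{bound},
\begin{equation}\label{coef}
|b^\mu|\le L_N,\qquad |\sigma^\mu|^2=2\tr a^\mu\le2\sqrt nL .
\end{equation}
Both coefficients are continuous, and Lipschitz in $x$ with a constant $C_\mu$.
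For $b^\mu$ this follows from \eqref{loclip} and $u^\mu\in\X$, and for
$\sigma^\mu$ from \eqref{root} and (A1). Fix an $n$-dimensional Brownian motion
$W$ and an independent random vector $\xi_0$ with law $m_0$. By (F3), the SDE
\begin{equation}\label{sde}
X_t^\mu=\xi_0+\int_0^tb^\mu(s,X_s^\mu)\,ds+\int_0^t\sigma^\mu(s,X_s^\mu)\,dW_s
\end{equation}
has a unique solution. We \emph{define} $\Phi(\mu)(t)$ to be the law of
$X_t^\mu$. No uniqueness result for \eqref{fp} will be needed.

\begin{lemma}\label{lem:fp}
Assume (A1)-(A4). The constant $C_1$ can be chosen so that, for every
$\mu\in\dd$, the flow $\Phi(\mu)$ belongs to $\dd$ and is a weak solution of
\eqref{fp}.
\end{lemma}

\begin{proof}
Identity \eqref{weak} is the expectation of It\^o's formula for
$\varphi(t,X_t^\mu)$ on $[0,T]$. By \eqref{coef} and the It\^o isometry,
\[
\e|X_t^\mu-X_s^\mu|^2\le C_0|t-s|,\qquad C_0:=2L_N^2T+4\sqrt nL .
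\]
Hence $d_1(\Phi(\mu)(s),\Phi(\mu)(t))\le(C_0|t-s|)^{\frac12}$ and
$\e|X_t^\mu|^2\le2\e|\xi_0|^2+2C_0T$. As $C_0$ does not depend on $C_1$, we may
take $C_1:=\max\{C_0^{1/2},\,2\e|\xi_0|^2+2C_0T\}$.
\end{proof}

\subsection{Continuity of the map $\Phi$}

\begin{lemma}\label{lem:cont}
Assume (A1)-(A4). For $\mu,\mu'\in\dd$ with $\rho(\mu,\mu')\le1$,
\[
\rho(\Phi(\mu),\Phi(\mu'))\le C_\mu\,\rho(\mu,\mu')^{\frac{\beta}{1+\beta}} .
\]
In particular, $\Phi$ is continuous at every $\mu\in\dd$.
\end{lemma}

\begin{proof}
Put $\eps:=\rho(\mu,\mu')^{\beta/(1+\beta)}\ge\rho(\mu,\mu')$. By
Lemma~\ref{lem:stab}, \eqref{loclip}, (A1) and \eqref{root}, we have
$\|b^{\mu'}-b^\mu\|+\|\sigma^{\mu'}-\sigma^\mu\|\le C_\mu\eps$. Using the
Lipschitz constants of $b^\mu$ and $\sigma^\mu$ only, we deduce
\[
|b^{\mu'}(t,x')-b^\mu(t,x)|+|\sigma^{\mu'}(t,x')-\sigma^\mu(t,x)|
\le C_\mu(\eps+|x'-x|).
\]
Subtracting the two equations \eqref{sde} and using the It\^o isometry, we get
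\[
\e|X_t^{\mu'}-X_t^\mu|^2
\le C_\mu\int_0^t\big(\eps^2+\e|X_s^{\mu'}-X_s^\mu|^2\big)\,ds .
\]
Gronwall's inequality now gives
$d_1(\Phi(\mu')(t),\Phi(\mu)(t))^2\le\e|X_t^{\mu'}-X_t^\mu|^2\le C_\mu\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:fp} and \ref{lem:cont} and (F2), there is $m\in\dd$ with
$\Phi(m)=m$. Then $m\in C^{\frac12}([0,T],\pr_1(\br^n))$ and $u:=u^m\in\X$.
This pair satisfies \eqref{hjb} and \eqref{weak} with $\mu=m$, which is
\eqref{sys}.
\end{proof}

\section{Application to mean field games}\label{sec:mfg}

We finish by recovering the existence result \cite[Theorem 3.1]{HT} for a game
in which a player chooses a control $\alpha\in\br^d$, moves with drift
$b(t,x,m,\alpha)$, and pays the running cost $f(t,x,m,\alpha)$.

\textbf{(B)} For each $(t,x,m,p)$, the function
$\alpha\mapsto p\cdot b(t,x,m,\alpha)+f(t,x,m,\alpha)$ attains its minimum
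$\hr(t,x,m,p)$ at a point $\phi(t,x,m,p)$. We have
\[
|b|\le L(1+|\alpha|),\qquad |f|\le L(1+|\alpha|^2),\qquad |\phi|\le L(1+|p|).
\]
For every $N>0$, each of $b$, $f$ and $\phi$ satisfies \eqref{loclip} when its
last argument has norm at most $N$.

\begin{corollary}
Under Assumptions (A1)-(A3) and (B), we have
$\hr_p(t,x,m,p)=b(t,x,m,\phi(t,x,m,p))$, and FBPDEs \eqref{sys} have a solution
in $C^{1+\frac14,2+\frac12}([0,T]\times\br^n)\times
C^{\frac12}([0,T],\pr_1(\br^n))$.
\end{corollary}

\begin{proof}
We omit the arguments $(t,x,m)$. By minimality,
\[
(p'-p)\cdot b(\phi(p'))\le\hr(p')-\hr(p)\le(p'-p)\cdot b(\phi(p)).
\]
Since $b\circ\phi$ is continuous, $\hr$ is differentiable in $p$ and
$\hr_p=b\circ\phi$. This formula, the identity
$\hr(p)=p\cdot b(\phi(p))+f(\phi(p))$, and (B) give (A4) with larger constants.
So Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
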